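# One Truncated Series Suffices Almost Everywhere: Multiparameter Quasi-Likelihoods in a Fixed Basis and Their Sharp Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A truncated likelihood expansion is meant to be one objective function, maximized for estimation and differenced for testing and classification. With two or more parameters the optimal estimating equations in a fixed basis are usually not a gradient, so no smooth objective has them as its derivative. We show that the objective nevertheless exists almost everywhere, and we determine how small the exceptional set can be.

The data are independent and identically distributed, and the parameter ranges over a compact box in $\mathbb R^d$. The basis is finite, with a smooth, nondegenerate, identifying mean and a smooth nonsingular covariance. For every such model we construct a continuous, strictly Fisher-consistent series that does not depend on the sample size. Outside a set of Hausdorff dimension at most $d-\frac12$, its maximizer attains all the information captured by the basis, its differences obey Wilks' theorem, and its posterior is asymptotically calibrated. The exponent is sharp: if the optimal equations are not a gradient, every series fails to have the local likelihood expansion on a set of dimension at least $d-\frac12$. One random shift, drawn before seeing the data, gives the conclusions at every interior parameter.

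For continuously differentiable, nondegenerate, strictly Fisher-consistent series, the average efficiency loss can be made arbitrarily small. Their worst-case loss is bounded away from zero under an explicit matrix condition. That condition holds for the cubic basis in every symmetric location–scale model with a finite sixth moment and positive excess kurtosis.

**Keywords:** Stochastic polynomials; polynomial maximization method; quasi-likelihood; efficiency gap; proper scoring rules; Hausdorff dimension.

**Mathematics Subject Classification (2020):** 62F12 (primary); 62F05; 26B25; 28A78.

## 1 Introduction

Zabolotnii [22] proposes that inference with Kunchenko's stochastic polynomials [13] be organized around a single series
$$\ell(x;\theta)=k_0(\theta)+\sum_{i\le m}k_i(\theta)\varphi_i(x).$$
Its derivative should be the projection of the score on the basis, and its differences should supply the tests. The captured fraction of the score would then measure the quality of both.

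The efficiency results of [22] concern a scalar parameter, where the projected score can be integrated. For a vector parameter it generally has nonzero curl. This is the classical obstruction to the existence of a quasi-likelihood [18, §9.3], and it is already present when location and scale are estimated from three moments (§7). One can still solve the estimating equations. What is missing is an additive criterion that ranks all parameter values at once, with no pilot estimate and no choice among roots.

**Thesis.** The curl can be confined to a null set of parameters, whose least possible codimension is one half. The proposal of [22] therefore holds almost everywhere for any finite number of parameters, under the regularity in Assumption A. It cannot hold everywhere unless the curl vanishes.

**Relation to prior work.** It is known in real analysis that a vector field can be a gradient almost everywhere without being curl-free [1, 20]. A statistical criterion must also be maximized in expectation by the true parameter, against every competitor. We obtain this by making the potential convex. To our knowledge the resulting existence theorem, the exponent $d-\frac12$, and the worst-case bounds of §6 are new.

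**Contributions.** All statements are under Assumption A.

- **C1. Existence.** One continuous, strictly proper series acts asymptotically as a likelihood outside a set of dimension at most $d-\frac12$. A randomly shifted version does so at every interior point (Theorem 1).
- **C2. Sharpness.** If the projected score is not a gradient, no series has an exceptional set of smaller dimension (Theorem 2).
- **C3. Smooth series.** Their average efficiency loss has infimum zero (Corollary 1). Their worst-case loss has a positive lower bound in *twisted* models (Theorem 3). In some models none of them improves on the worst case of unweighted least squares (Theorem 4).
- **C4. The cubic method.** Symmetric location–scale models with a finite sixth moment and positive excess kurtosis are twisted in the basis $\{x,x^2,x^3\}$ (Corollary 2).

## 2 Related work

**Quasi-likelihood without a potential.** Wedderburn [21] defined the quasi-likelihood by integrating the quasi-score. For vector responses the integral depends on the path [18]. Li and McCullagh [16] restore a potential by projecting onto conservative estimating functions, which changes the equations. Li [15] and Hanfelt and Liang [11] construct approximate likelihood ratios, which need not be differences of one function. Our series keeps the optimal equations almost everywhere and is one function.

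**Two-step methods and the efficiency gap.** Optimally weighted moments [12] and quasi-generalized pseudo-likelihood [10] reach the moment bound by estimating a weight from the sample. Dimitriadis, Fissler and Ziegel [5] show that M-estimators of vector functionals can fall short of estimating equations in semiparametric regression, and they call for efficiency bounds specific to M-estimation. Their class of losses differs from ours. In a fixed basis, we find that the answer depends on whether the loss is averaged or maximized over the parameter.

**Prescribed derivatives.** Lusin-type theorems for gradients are due to Alberti [1] and to Moonens and Pfeffer [20]. Versions for Hessians and higher derivatives appear in [7, 8]. Those results do not impose convexity on the potential.

**Borrowed tools.** Passing from a convex function to a proper score is standard [9]. Interpolating a matrix field along edges is the Regge finite element [4]. The cells of our construction play the part of Le Cam's discretized pilot estimator [14]. Theorem 2 combines Lipschitz truncation with Falconer's large-intersection argument [6], in the spirit of mass transference [3]. Theorem 3 uses Minty's change of variables for monotone maps [19, 2].

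## 3 The series and its likelihood points

Let $X_1,\dots,X_n$ be independent with law $P_\theta$, where $\theta$ lies in a compact box $\Theta\subset\mathbb R^d$ with nonempty interior $\Theta^\circ$. Fix a square-integrable basis $\varphi=(\varphi_1,\dots,\varphi_m)^\top$ with mean $\mu(\theta)$ and covariance $\Sigma(\theta)$.

**Assumption A.** *The maps $\mu$ and $\Sigma$ extend smoothly to a neighborhood of $\Theta$. On $\Theta$, the map $\mu$ is injective, its Jacobian $D=\partial\mu$ has rank $d$, and $\Sigma$ is positive definite.*

By compactness $\mu$ is bi-Lipschitz on $\Theta$. Put
$$Q=\Sigma^{-1}D,\qquad J=D^\top Q,\qquad G=QJ^{-1},$$
$$T_n=\frac1n\sum_i\varphi(X_i),\qquad Z_n=\sqrt n\,(T_n-\mu(\theta)).$$
In a model with a regular score, $Q^\top(\varphi-\mu)$ is the projected score and $J$ is the captured information. For $d=1$ this is the quantity $gI$ of [22, Proposition 1]. The optimal estimating equations have influence function $G^\top(\varphi-\mu)$ and asymptotic covariance $J^{-1}$. Below, $c$ and $C$ denote positive constants that may change from line to line.

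**Definition 1 (Proper series).** *A series is a function $L(t,\theta)=k_0(\theta)+k(\theta)^\top t$ on $\mathbb R^m\times\Theta$. Its sample criterion is $nL(T_n,\theta)=\sum_iL(\varphi(X_i),\theta)$. It is proper if*
$$L(\mu(\theta),\theta)\ge L(\mu(\theta),\theta')\quad\text{for all }\theta,\theta'\in\Theta,$$
*and strictly proper if equality forces $\theta'=\theta$.*

This is Fisher consistency, the maximum property on which Kunchenko's method rests. Adding the inequality to its mirror image gives
$$\langle k(\theta)-k(\theta'),\,\mu(\theta)-\mu(\theta')\rangle\ge0. \tag{1}$$

**Definition 2 (Likelihood point).** *A point $\theta\in\Theta^\circ$ is a likelihood point of $L$ if, under $P_\theta$ and uniformly for bounded $h$,*
$$n\{L(T_n,\theta+h/\sqrt n)-L(T_n,\theta)\}=h^\top Q^\top Z_n-\tfrac12h^\top Jh+o_P(1). \tag{2}$$
*The remaining points of $\Theta^\circ$ form the exceptional set.*

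The leading terms in (2) are the log-likelihood ratio of the experiment $Z\sim\mathcal N(Dh,\Sigma)$. At a likelihood point, differences of the series therefore reproduce the Neyman–Pearson tests and Bayes classifiers of the Gaussian limit of the sample moments.

**Lemma 1.** *At a likelihood point $\theta$ of any series, $k$ is differentiable and $\partial k(\theta)=Q(\theta)$.*

*Proof.* For a bounded sequence $h_n$, the remainder in (2) is $a_n^\top Z_n+b_n$, where $b_n$ is deterministic and
$$a_n=\sqrt n\{k(\theta+h_n/\sqrt n)-k(\theta)\}-Qh_n.$$
Since $Z_n$ has a nondegenerate normal limit, $a_n\to0$. Every small nonzero increment has the form $h/\sqrt n$ with $1\le|h|\le2$, which proves the claim. □

Call the model *conservative* if the columns of $Q$ satisfy $\partial_iQ_j=\partial_jQ_i$ on $\Theta^\circ$. Because $J$ is symmetric, the form $Q^\top(t-\mu)\cdot d\theta$ is then closed, and its integral is a series with empty exceptional set.

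**Regular series.** Call a continuous, strictly proper series *regular* if its coefficients are $C^1$ on $\Theta^\circ$ and $H=D^\top K$ is nonsingular there, where $K=\partial k$. This is the class covered by classical M-estimation theory.

Properness gives $\nabla k_0+K^\top\mu=0$. Hence $p=D^\top k$ is the gradient of $k_0+k^\top\mu$, and
$$\partial p=H+\sum_ak_a\,\partial^2\mu_a. \tag{3}$$
So $H$ is symmetric, and it is positive definite by (1).

The maximizer $\hat\theta_n$ is consistent and, with probability tending to one, solves $K(\hat\theta_n)^\top(T_n-\mu(\hat\theta_n))=0$. Thus $\sqrt n(\hat\theta_n-\theta)=H^{-1}K^\top Z_n+o_P(1)$. Define $E$ by $K=(G+E)H$. Then $D^\top E=0$, and the asymptotic covariance and relative efficiency are
$$V=J^{-1}+E^\top\Sigma E,\qquad e(\theta)=\min_{a\ne0}\frac{a^\top J^{-1}a}{a^\top Va}. \tag{4}$$

## 4 One series, judged by different standards

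Table 1 lists what a single series can achieve.

*Table 1: Results under Assumption A.*

| Class of series | Standard | Outcome |
|---|---|---|
| Continuous, strictly proper | Expansion (2) almost everywhere | Always attainable |
| The same, randomly shifted | Expansion (2) at every interior point | Always attainable |
| Arbitrary, deterministic | Least dimension of the exceptional set | $d-\frac12$ if not conservative |
| Regular | Average of $e(\theta)$ | Supremum equals one |
| Regular | Infimum of $e(\theta)$ | Bounded away from one if twisted |

**What efficiency means here.** The benchmark is always $J$, the information captured by the chosen basis. We ask whether insisting on one series costs anything beyond the truncation itself.

## 5 Existence and the exceptional set

### 5.1 A convex potential with prescribed Hessian

The hyperplanes $\{t_a\in2^{-j}\mathbb Z\}$ and $\{t_a-t_b\in2^{-j}\mathbb Z\}$, $a<b$, will be called the *walls of level $j$*. They cut $\mathbb R^m$ into congruent simplices meeting face to face (the Freudenthal triangulation). Each level refines the previous one.

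**Lemma 2 (Convex potential).** *Let $W$ be a bounded Lipschitz field of symmetric matrices on $\mathbb R^m$ with $W\succeq\lambda I$, $\lambda>0$. There is a function $\Psi$ such that $\Psi-\frac\lambda2|t|^2$ is convex and $\Psi$ is differentiable at every point lying on no wall. If two such points $s,t$ belong to one simplex of level $j$, then*
$$|\nabla\Psi(t)-\nabla\Psi(s)-W(s)(t-s)|\le C4^{-j}. \tag{5}$$
*The constant depends only on $m$ and on the supremum and Lipschitz norms of $W$.*

*Proof.* Starting from $\Psi_{-1}=0$, we construct continuous functions $\Psi_j$, $j\ge0$, with two properties:

(i) On each simplex of level $j$, $\Psi_j$ is quadratic, and its Hessian is within $C_02^{-j}$ of every value of $W$ on that simplex.

(ii) The normal derivative of $\Psi_j$ has a nonnegative jump across each facet.

*Correcting the Hessian.* For an edge $[a,b]$ of level $j$, the function $x\mapsto\Psi_{j-1}(a+x(b-a))$ is quadratic on $[0,1]$. Let $c_{ab}$ be $(b-a)^\top W(\frac{a+b}2)(b-a)$ minus the second derivative of this function. Then $|c_{ab}|\le C8^{-j}$, by (i) if $j\ge1$ and by boundedness of $W$ if $j=0$.

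Let $\phi_a$ be the piecewise affine hat function of the vertex $a$, and put
$$R_j=-\tfrac12\sum_{[a,b]}c_{ab}\,\phi_a\phi_b .$$
This function is continuous, has second derivative $c_{ab}$ along $[a,b]$, and satisfies $|R_j|\le C8^{-j}$ and $|\nabla R_j|\le C4^{-j}$.

On a simplex of level $j$, the Hessian $A$ of $\Psi_{j-1}+R_j$ therefore satisfies
$$(b-a)^\top\{A-W(\tfrac{a+b}2)\}(b-a)=0$$
for every edge. A quadratic form is determined by its values on the edges of a simplex, and all our simplices are similar. This gives (i), with $C_0$ depending only on $m$ and the Lipschitz constant of $W$. In particular, the constants do not accumulate with $j$.

*Correcting the jumps.* Let $q_j$ be the piecewise linear interpolant of $x^2/2$ at the nodes $2^{-j}\mathbb Z$, and put
$$P_j(t)=\sum_aq_j(t_a)+\sum_{a<b}q_j(t_a-t_b).$$
This is affine on each simplex of level $j$, and its normal derivative jumps by at least $2^{-j}$ across each facet. The jumps of $R_j$ are at least $-C4^{-j}$. For a large constant $M$ independent of $j$, the function
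$$\Psi_j=\Psi_{j-1}+R_j+M2^{-j}P_j$$
thus satisfies both (i) and (ii).

*The limit.* The sequence converges locally uniformly to a function $\Psi$. By (i) and (ii), $\Psi_j-\frac12(\lambda-C_02^{-j})|t|^2$ is convex along generic lines, and hence convex. So $\Psi-\frac\lambda2|t|^2$ is convex.

Fix a simplex $S$ of level $j$ and a point $s\in S$. Since $|q_i'(x)-x|\le2^{-i}$, the gradient of $P_i$ oscillates by at most $C2^{-j}$ on $S$ for each $i>j$. Together with (i), this shows that on $S$ the function $\Psi(t)-\frac12t^\top W(s)t$ is an affine function plus a function with Lipschitz constant at most
$$C4^{-j}+C\sum_{i>j}(4^{-i}+2^{-i}2^{-j})\le C4^{-j}.$$
At a point on no wall, the subdifferential of $\Psi$ consequently has diameter $O(4^{-j})$ for every $j$. So $\Psi$ is differentiable there, and (5) follows. □

### 5.2 The existence theorem

**Theorem 1 (One series suffices almost everywhere).** *Under Assumption A there are continuous, strictly proper series $L^\tau$, indexed by $\tau\in[0,1]^m$ and independent of $n$, with the following properties.*

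*(a) For almost every $\tau$, all $\theta\in\Theta^\circ$ outside a set of Hausdorff dimension at most $d-\frac12$ are likelihood points of $L^\tau$. At these $\theta$, any measurable global maximizer $\hat\theta_n$ satisfies*
$$\sqrt n(\hat\theta_n-\theta)=G^\top Z_n+o_P(1)\ \Rightarrow\ \mathcal N(0,J^{-1}), \tag{6}$$
$$2n\{L^\tau(T_n,\hat\theta_n)-L^\tau(T_n,\theta)\}=Z_n^\top QJ^{-1}Q^\top Z_n+o_P(1)\ \Rightarrow\ \chi^2_d . \tag{7}$$
*Moreover, let $\pi$ be a continuous positive prior density, and give $\vartheta$ the density proportional to $\pi(\vartheta)\exp\{nL^\tau(T_n,\vartheta)\}$. Then the law of $\sqrt n(\vartheta-\theta)$ is within $o_P(1)$ of $\mathcal N(G^\top Z_n,J^{-1})$ in total variation.*

*(b) If $\tau$ is uniform and independent of the data, then (2), (6), (7) and the posterior approximation hold at every $\theta\in\Theta^\circ$ under the joint law. The $o_P(1)$ terms are uniform on compact subsets of $\Theta^\circ$.*

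*Proof.* **Step 1: construction.** The map $\mu(\theta)\mapsto\Sigma(\theta)^{-1}$ is Lipschitz, with values in a convex set $\{\lambda I\preceq W\preceq\lambda^{-1}I\}$. Extend it entrywise to a Lipschitz map on $\mathbb R^m$, and project onto that set to obtain a field $W$.

Let $\Psi^\tau$ be the function of Lemma 2, built for this same $W$ with all walls translated by $\tau$. The construction is jointly continuous in $(\tau,t)$.

To remove the kinks we average over a very thin set of translations. Let $\omega\in\mathbb R^m$ have independent coordinates distributed as $\sum_{i\ge1}\xi_i2^{-i^2}$, where the $\xi_i$ are fair bits. For every $\epsilon>0$, the support of $\omega$ can be covered by $C_\epsilon\rho^{-\epsilon}$ balls of radius $\rho\le1$. Put
$$\Phi=\mathbb E_\omega\Psi^{\tau+\omega}.$$
The variables $\omega_a$ and $\omega_a-\omega_b$ have no atoms, so any given point almost surely lies on no translated wall. Hence the convex function $\Phi$ is differentiable everywhere, and therefore $C^1$.

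Let $\mathcal W_j$ be the union of the level-$j$ walls over all translations in $\tau+\operatorname{supp}\omega$. Averaging (5) gives
$$|\nabla\Phi(t)-\nabla\Phi(s)-W(s)(t-s)|\le C4^{-j}\quad\text{if }|t-s|<\operatorname{dist}(s,\mathcal W_j). \tag{8}$$
For uniform $\tau$, a union bound over the covering gives, for each $s$,
$$\mathbb P_\tau\{\operatorname{dist}(s,\mathcal W_j)\le\rho\}\le C_\epsilon\,2^j\rho^{1-\epsilon}. \tag{9}$$

Write $\mathcal B(t,s)=\Phi(t)-\Phi(s)-\nabla\Phi(s)^\top(t-s)$, and define
$$L^\tau(t,\theta)=\Phi(t)-\mathcal B(t,\mu(\theta)).$$
This is affine in $t$, with $k=\nabla\Phi\circ\mu$. It is continuous, and it is strictly proper because $\mathcal B(t,s)\ge\frac\lambda2|t-s|^2$.

**Step 2: reduction to one modulus.** With $\mu=\mu(\theta)$ and $\Sigma=\Sigma(\theta)$, put
$$\varepsilon_n(\theta,R)=\sqrt n\sup_{|t-\mu|\le R/\sqrt n}|\nabla\Phi(t)-\nabla\Phi(\mu)-\Sigma^{-1}(t-\mu)|.$$
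We show that all the conclusions hold if $\varepsilon_n(\theta,R)\to0$ in probability for each $R$. For $s,t$ in the ball above,
$$\bigl|n\mathcal B(t,s)-\tfrac n2(t-s)^\top\Sigma^{-1}(t-s)\bigr|\le4R\,\varepsilon_n(\theta,R).$$
Take $t=T_n$ and $s=\mu(\theta+h/\sqrt n)$, so that $\sqrt n(t-s)=Z_n-Dh+O(|h|^2/\sqrt n)$. Since $Z_n$ is tight, we obtain (2), and also $n\mathcal B(T_n,\mu)=O_P(1)$.

Strong convexity and the bi-Lipschitz property of $\mu$ then give, simultaneously for all admissible $h$,
$$n\{L^\tau(T_n,\theta+h/\sqrt n)-L^\tau(T_n,\theta)\}\le O_P(1)-c|h|^2. \tag{10}$$
The maximizing $h$ is therefore tight, and maximizing the quadratic in (2) yields (6) and (7). The posterior approximation follows from (2) on bounded sets and from the integrable bound (10) outside them.

By Chebyshev's inequality, $Z_n$ is tight uniformly in $\theta$. The remainders are thus uniform on any compact subset of $\Theta^\circ$ on which $\varepsilon_n\to0$ uniformly in probability.

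**Step 3: part (a).** Let
$$F_j=\{\theta:\operatorname{dist}(\mu(\theta),\mathcal W_j)\le j4^{-j}\},$$
and suppose that $\theta$ lies in only finitely many $F_j$. For small $r$, take the largest $j$ with $j4^{-j}\ge r$. Then (8) applies on the ball of radius $r$ about $\mu(\theta)$, and $4^{-j}<4r/(j+1)=o(r)$. Hence $\varepsilon_n(\theta,R)\to0$.

It remains to measure $\limsup F_j$. Divide $\Theta$ into $O(4^{jd})$ boxes of diameter at most $4^{-j}$, and let $N_j$ count those that meet $F_j$. By (9),
$$\mathbb E_\tau N_j\le C_\epsilon\,j\,4^{j(d-1/2+\epsilon)}.$$
Almost surely, then, $\sum_jN_j4^{-js}<\infty$ for every rational $s>d-\frac12$. This gives $\dim_H\limsup F_j\le d-\frac12$.

**Step 4: part (b).** Choose $j$ with $2^{-j}\asymp n^{-1/3}$. By (9) with $\epsilon=\frac16$, the ball of radius $R/\sqrt n$ about $\mu(\theta)$ meets $\mathcal W_j$ with probability at most $C_Rn^{-1/12}$. Otherwise (8) gives $\varepsilon_n(\theta,R)\le Cn^{-1/6}$. Both bounds are uniform in $\theta$. □

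**Corollary 1 (No average gap for smooth series).** *Under Assumption A, for every probability measure $\Pi$ on $\Theta^\circ$ and every $\epsilon>0$, there is a regular series with smooth coefficients such that $\Pi\{e(\theta)<1-\epsilon\}<\epsilon$.*

*Proof.* For large $j$, the finite-stage function $\Psi_j^\tau$ is strongly convex. Mollify it at radius $\rho$, and use the result in place of $\Phi$. The series obtained is smooth and regular.

If $\mu(\theta)$ is farther than $\rho$ from the translated level-$j$ walls, property (i) gives $K=Q+O(2^{-j})$. Then $e(\theta)\ge1-\epsilon$, provided $j$ is large. The remaining parameters have expected $\Pi$-measure at most $C2^j\rho$ under uniform $\tau$. Choose $\rho$ small, and then choose $\tau$. □

### 5.3 Sharpness of the dimension

Around a square of side $r$, the curl creates a discrepancy of order $r^2$. A jump of that size disturbs difference quotients within distance $r^2$ of it. The next proof shows that no way of distributing the discrepancy improves on this.

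**Theorem 2 (The exceptional set).** *Under Assumption A, suppose that the model is not conservative. Then the exceptional set of every series has Hausdorff dimension at least $d-\frac12$. Neither properness nor any regularity of the coefficients is required.*

*Proof.* Dyadic cubes are taken half-open. After relabeling coordinates, some row $v$ of $Q$ satisfies $|\partial_1v_2-\partial_2v_1|\ge c$ on a dyadic cube $U$ with closure in $\Theta^\circ$. Let $w$ be the corresponding component of $k$, and let $\mathcal E$ be the exceptional set.

Suppose that $\dim_H\mathcal E<s=d-1+\sigma$ for some $\sigma\in(0,\frac12)$. In particular, $\mathcal E$ is Lebesgue null. For $y,y'\in U$ define the defect
$$\Delta(y,y')=w(y')-w(y)-\int_{[y,y']}v\cdot d\theta,$$
and for $\rho>0$ define the open set
$$\Omega_\rho=\bigl\{x:\ |y-x|+|y'-x|<\min(\rho,|\Delta(y,y')|)\text{ for some }y,y'\in U\bigr\}.$$
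At a likelihood point $x$, Lemma 1 gives $\Delta(y,y')=o(|y-x|+|y'-x|)$. Hence
$$U\cap\bigcap_{\rho>0}\Omega_\rho\subset\mathcal E. \tag{11}$$

**Step 1: small cubes.** Let $S\subset U$ be a dyadic cube of side $r<\min(1,\rho)$. We claim that every cover of $\Omega_\rho\cap S^\circ$ by dyadic cubes of sides $r_i$ satisfies
$$\sum_ir_i^s\ge c\,r^{d-1+2\sigma}. \tag{12}$$

Let $x$ range over the concentric cube of side $r/4$. The square with corner $x$ and sides $\frac r4e_1,\frac r4e_2$ lies in $S^\circ$. By Green's theorem, the sum of its four defects has modulus at least $cr^2$. So one of the four sides has defect of modulus at least $cr^2$ for a set of $x$ of outer measure at least $cr^d$.

The parallel lines carrying those sides have outer $(d-1)$-measure at least $cr^{d-1}$. By Fubini's theorem we may keep only the lines that meet $\mathcal E$ in a null set.

Fix such a side $\Gamma$, with initial point $x_0$, and put $f(y)=\Delta(x_0,y)$. Then $f'=0$ almost everywhere on $\Gamma$. For $x$ in the closed set $Y=\Gamma\setminus\Omega_\rho$, the definition of $\Omega_\rho$ gives
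$$|f(y)-f(x)|\le|y-x|\qquad(y\in\Gamma).$$
If $Y$ is nonempty, $f$ is therefore 1-Lipschitz on $Y$ together with the endpoints of $\Gamma$. Interpolate linearly across the gaps. The interpolant is 1-Lipschitz and has derivative zero almost everywhere on $Y$. Integrating its derivative gives
$$\operatorname{length}(\Gamma\cap\Omega_\rho)\ge cr^2.$$
The same bound is trivial if $Y$ is empty.

The cubes that meet a retained line thus satisfy $\sum r_i^\sigma\ge(\sum r_i)^\sigma\ge(cr^2)^\sigma$. Integrating over the lines proves (12).

**Step 2: all cubes.** Let $S\subset U$ be a dyadic cube of any side $R$. We claim that every cover of $\Omega_\rho\cap S^\circ$ by dyadic subcubes of $S$ satisfies
$$\sum_ir_i^s\ge R^s. \tag{13}$$

Since $2\sigma<1$, we can choose a dyadic $r<R$ so small that Step 1 applies and the right side of (12) is at least $R^{s-d}r^d$. A covering cube of side at least $r$ contributes at least $R^{s-d}$ times its volume. In each subcube of side $r$ not contained in such a cube, the smaller covering cubes contribute at least $R^{s-d}r^d$. Summing gives (13).

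**Step 3: a point that escapes the cover.** Since $\mathcal E$ has zero $s$-dimensional Hausdorff measure, we can cover $\mathcal E\cap U$ by dyadic cubes $S_i\subset U$ with $\sum_i\operatorname{side}(S_i)^s<\operatorname{side}(U)^s$. Call a dyadic cube $S\subset U$ *heavy* if
$$\sum_{S_i\subset S}\operatorname{side}(S_i)^s\ge\operatorname{side}(S)^s,$$
and *free* if it is contained in no heavy cube. Every $S_i$ is heavy, and $U$ is free.

If $S$ is free, its maximal heavy subcubes are disjoint, and the $s$-th powers of their sides sum to less than $\operatorname{side}(S)^s$. By (13) they do not cover the open set $\Omega_\rho\cap S^\circ$. That set therefore contains the closures of arbitrarily small free cubes.

Apply this successively with $\rho=1,\frac12,\frac13,\dots$. We obtain nested free cubes shrinking to a point that belongs to all of them and to every $\Omega_\rho$. By (11) the point lies in some $S_i$. That heavy cube then contains one of the free cubes, a contradiction. □

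## 6 The worst-case price for regular series

Theorem 2 does not by itself give an efficiency loss. Multiplying the estimating equations by a nonsingular matrix function leaves their roots unchanged, and it might turn them into a gradient. Such multipliers may be arbitrarily large or ill-conditioned, so a lower bound must be uniform over all of them.

### 6.1 A local obstruction

For $z\in\ker G(\theta)^\top$, define the $d\times d$ matrix
$$A(z)_{il}=z^\top\partial_iG_l(\theta),$$
where $G_l$ is the $l$-th column of $G$.

**Definition 3 (Twisted point).** *The model is twisted at $\theta\in\Theta^\circ$ if no nonzero positive semidefinite matrix $H$ makes $A(z)H$ symmetric for all $z\in\ker G(\theta)^\top$.*

This is a semidefinite feasibility condition at one point. For $d\ge2$ and $m\ge d+3$, it holds for all tuples of matrices $A(z)$ outside a proper algebraic subset. Indeed, a diagonal matrix with distinct entries and the upper and lower shift matrices already force a symmetric $H$ to vanish.

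**Theorem 3 (Uniform efficiency gap).** *Under Assumption A, let the model be twisted at $\theta_0$. For every neighborhood $U\subset\Theta^\circ$ of $\theta_0$ there is $\delta>0$ such that every regular series satisfies $\inf_{\theta\in U}e(\theta)\le1-\delta$.*

*Proof.* We may shrink $U$ to a small ball about $\theta_0$. By (4), it suffices to bound $\epsilon=\sup_U|E|$ from below. All constants will be independent of the series.

**Step 1: an integral inequality.** Choose a smooth frame $z_1,\dots,z_{m-d}$ of $\ker G^\top$ near $\theta_0$. Differentiating $z_a^\top G=0$ gives $(\partial z_a)^\top G=-A(z_a)$.

As $H$ ranges over positive semidefinite matrices of trace one, the skew parts of $(A(z_a)H)_a$ at $\theta_0$ form a compact convex set that omits zero. Separate this set from zero, and use continuity. For small $U$ and $\epsilon$, we obtain constant skew matrices $B_a$ with
$$\sum_a\langle B_a,(\partial z_a)^\top K\rangle=\sum_a\langle B_a,(\partial z_a)^\top(G+E)H\rangle\ge\operatorname{tr}H\quad\text{on }U.$$
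Here the brackets denote the entrywise inner product.

For $\eta\in C_c^1(U)$, skewness gives
$$\int\sum_{i,j}(B_a)_{ij}\,\partial_i(\eta z_a)^\top\partial_jk=0.$$
This is integration by parts for smooth $k$, and it extends to $C^1$ functions by mollification. Since $K^\top z_a=HE^\top z_a$, we conclude that for $\eta\ge0$,
$$\int\eta\operatorname{tr}H\le C\epsilon\sum_a\int|HB_a\nabla\eta|. \tag{14}$$

**Step 2: normalization.** Translating $k$ by a constant vector, or multiplying the series by a positive constant, preserves regularity and $E$.

Let $U'$ be the concentric ball of half the radius, and let $\nu$ be the image under $k$ of the uniform distribution on $U'$. It has compact support and no atoms, since $k$ is an immersion. Choose $N=N(m)$ so that a ball in $\mathbb R^m$ is covered by $N$ balls of one quarter its radius, and put $\gamma=1/(2N)$.

The infimum $R_0$ of the radii of balls with $\nu$-mass at least $\gamma$ is positive. Take such a ball of radius less than $2R_0$. Its double is covered by $N$ balls of radius less than $R_0$, so it has mass at most $\frac12$. After translating and rescaling, we may assume
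$$\nu\{|k|\le1\}\ge\gamma,\qquad \nu\{|k|\ge2\}\ge\tfrac12.$$
Apply the $L^1$ Poincaré inequality on $U'$ to $\min\{(|k|-1)_+,1\}$. Since $|K|\le C\operatorname{tr}H$, we obtain
$$\int_{U'\cap\{|k|\le2\}}\operatorname{tr}H\ge c. \tag{15}$$

**Step 3: a volume bound.** Put $O=\{\theta\in U:|k(\theta)|<3\}$. By (1) and Taylor's formula for $\mu$,
$$\langle p(\theta)-p(\theta'),\theta-\theta'\rangle\ge-C|\theta-\theta'|^2\qquad(\theta,\theta'\in O).$$
For a large constant $M$, the map $\theta\mapsto p(\theta)+M\theta$ is therefore injective on $O$. By (3), its Jacobian is symmetric and at least $I+H$. Its image lies in a fixed ball, so the change-of-variables formula gives
$$\int_O\det(I+H)\le C. \tag{16}$$

**Step 4: the test function.** Take $\eta(\theta)=\chi(\theta)\zeta(k(\theta))$ with fixed nonnegative smooth cutoffs. Here $\chi$ equals one on $U'$ and is supported in $U$. The function $\zeta$ equals one on $\{|k|\le2\}$ and is supported in $\{|k|<3\}$. Then
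$$\nabla\eta=\zeta\nabla\chi+\chi H(G+E)^\top\nabla\zeta,$$
and hence
$$|HB_a\nabla\eta|\le C(|H|+|HB_aH|)\mathbf 1_O.$$
In an orthonormal eigenbasis of $H$, the skew matrix $B_a$ has zero diagonal. So $HB_aH$ involves only products of eigenvalues with distinct indices, and the last bound is at most $C\det(I+H)\mathbf 1_O$.

Now (14), (15) and (16) give $c\le C\epsilon$, as required. □

### 6.2 How large the loss can be

**Theorem 4 (Least squares can be minimax).** *Let $\beta>1$. Under Assumption A with $I\preceq\Sigma\preceq\beta I$, the least-squares series $L=\mu^\top t-\frac12|\mu|^2$ has $e(\theta)\ge4\beta/(1+\beta)^2$ on $\Theta^\circ$. For every $d\ge2$ there is a Gaussian model with $m=d+1$, satisfying the same assumptions, in which every regular series has $e(\theta)\le4\beta/(1+\beta)^2$ at some point.*

*Proof.* The first statement is the matrix Kantorovich inequality [17]: if $P$ has orthonormal columns, then
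$$P^\top\Sigma P\preceq\frac{(1+\beta)^2}{4\beta}\,(P^\top\Sigma^{-1}P)^{-1}.$$

For the second, let $\mathcal T\subset\Theta^\circ$ be a thin closed tube of radius $r$ about a circle. Let $\theta^*$ be the point of the circle nearest to $\theta$, and let $o(\theta^*)$ be the unit tangent there. The field
$$(\theta^*-\theta)+(r^2-|\theta-\theta^*|^2)\,o(\theta^*)$$
never vanishes on $\mathcal T$ and is an inward normal on its boundary. Normalize it, and extend it by a cutoff to a smooth field $u$ with $|u|\le1$ everywhere and $|u|=1$ on $\mathcal T$.

Put $\varrho=(\beta-1)/(\beta+1)$, and take the Gaussian model with $\varphi(x)=x$ and
$$\mu(\theta)=\begin{pmatrix}\theta\\0\end{pmatrix},\qquad \Sigma(\theta)=\frac{\beta+1}2\begin{pmatrix}I&\varrho u\\ \varrho u^\top&1\end{pmatrix}.$$
The eigenvalues of $\Sigma$ lie in $[1,\beta]$, and $J^{-1}=\frac{\beta+1}2(I-\varrho^2uu^\top)$.

For a regular series, let $w$ be the last component of $k$, and put $b=-H^{-1}\nabla w$. The influence function is $(x_1,\dots,x_d)^\top-\theta-b\,x_{d+1}$.

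Let $\theta$ minimize $w$ on $\mathcal T$. If $u^\top b>0$ there, a small step in the direction $b$ stays in $\mathcal T$. It also decreases $w$, because $b^\top\nabla w=-b^\top Hb<0$. Hence $u^\top b\le0$, and
$$u^\top Vu=\tfrac{\beta+1}2\{1-2\varrho\,u^\top b+(u^\top b)^2\}\ge\tfrac{\beta+1}2 .$$
Thus $e(\theta)\le1-\varrho^2=4\beta/(1+\beta)^2$. □

Letting $\beta\to\infty$ shows that regular series cannot guarantee any fixed positive share of the captured information, even with two parameters and three basis functions.

## 7 Consequences for polynomial maximization

The symmetric cubic estimator of [22, Corollary 1] becomes twisted once the scale is also unknown.

**Corollary 2 (The cubic method).** *Let $X=\theta_1+\theta_2\xi$, with $\Theta$ a compact box in $\{\theta_2>0\}$. Suppose that $\xi$ has a symmetric density, unit variance, a finite sixth moment and excess kurtosis $\gamma_4>0$. In the basis $\{x,x^2,x^3\}$, the model is twisted at every interior point and is not conservative. Hence the least dimension of an exceptional set is exactly $\frac32$, and the gap of Theorem 3 holds on every nonempty open subset of $\Theta^\circ$.*

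*Proof.* The first two moments identify $\theta$ with a nonsingular Jacobian, and the density makes $\Sigma$ nonsingular. So Assumption A holds. Affine changes of the data preserve the span of $1,x,x^2,x^3$, so it suffices to compute at $\theta=(0,1)$.

Put $r(x)=x^3-3x$. It spans the centered cubics whose expectation has zero derivative in $\theta$. With $\gamma_6$ the sixth cumulant, set
$$\alpha=\frac{\mathbb E[\xi r(\xi)]}{\mathbb E[r(\xi)^2]}=\frac{\gamma_4}{6+9\gamma_4+\gamma_6}>0.$$
The optimal influence functions are obtained from those of the mean and standard deviation by removing their projections on $r$. They are
$$g_1=x-\alpha r,\qquad g_2=\tfrac12(x^2-1).$$
At a general parameter they are $\theta_2\,g_l((x-\theta_1)/\theta_2)$.

Identify vectors in $\mathbb R^3$ with linear functionals on cubics modulo constants. Then $\ker G^\top$ is spanned by $z(f)=\mathbb E[fr]/\mathbb E[r^2]$, and
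$$z(x)=\alpha,\qquad z(x^2)=0,\qquad z(x^3)=1+3\alpha .$$
Differentiating the influence functions gives $A_{1l}=-z(g_l')$ and $A_{2l}=-z(xg_l')$, that is,
$$A(z)=\begin{pmatrix}0&-\alpha\\2\alpha(1+3\alpha)&0\end{pmatrix}.$$
Symmetry of $A(z)H$ requires $H_{22}+2(1+3\alpha)H_{11}=0$. For positive semidefinite $H$ this forces $H=0$, so the model is twisted.

Finally, $(A(z)J)_{ij}=z^\top\partial_iQ_j$. In a conservative model $H=J$ would make $A(z)H$ symmetric, which we have excluded. Theorems 1–3 now apply. □

The corollary covers the Laplace and logistic laws, and Student's law with more than six degrees of freedom. For the $t_{10}$ example of [22], $\alpha=1/25$.

## 8 Limitations

**Roughness and computation.** In a nonconservative model, a series satisfying (2) almost everywhere cannot have locally Lipschitz coefficients. Lemma 1 would then make $Q$ a distributional gradient. Theorem 1 is an existence result with first-order asymptotics. We claim no computational or finite-sample advantage over two-step estimation.

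**Scope of the lower bounds.** Theorem 2 concerns expansion (2) and covers all series. Theorems 3 and 4 concern efficiency alone and cover regular series. We have not determined the smallest set on which an arbitrary nonsmooth series can be inefficient. Twisting is sufficient for a gap, and we do not claim that it is necessary.

**Sampling model and alternatives.** The basis is finite, the parameter set is compact, and the observations are identically distributed. Regression with continuously varying covariates is not covered. The testing and classification statements concern alternatives at distance of order $n^{-1/2}$.

## 9 Conclusion

Under Assumption A, one truncated series can deliver the whole captured information for estimation, local testing and local classification at almost every parameter. When the projected score is not a gradient, the smallest possible exceptional set has dimension exactly $d-\frac12$. Smooth series can make their average loss as small as desired. In twisted models, including the symmetric cubic method with unknown scale and positive excess kurtosis, they must lose a fixed amount of efficiency somewhere.
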